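# A Logarithmic Threshold for Efficient MDP Alignment under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the theory of Domain Adaptive Imitation Learning extends to MDPs that are only weakly alignable. We consider finite deterministic MDPs with ergodic demonstrators, given as tables of size $N$. We suppose that some alignment has loss at most $\epsilon$ in the total variation form of the GAMA objective of Kim et al. (2020).

We give a polynomial-time algorithm for the case where the action map is injective and is either known or defined on bounded action sets. It outputs a random state map with loss $O(\sqrt{\epsilon\log N})$. With another parameter setting, and for $\epsilon=\kappa/\ln N\le 1/4$, the output preserves optimality and dynamics on an expected fraction $\frac14e^{-8\kappa}$ of steps.

Assuming Gap-ETH, this exponential decay is necessary: for each polynomial time bound and every large constant $\kappa$, no algorithm guarantees more than $e^{-\Omega(\kappa)}$. If $\epsilon\log N\to\infty$, no constant fraction is achievable in polynomial time, even with a bounded number of actions and tasks and a known action map.

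## 1 Introduction

An agent that learns from a differently embodied expert must translate between the expert's states and its own. Kim et al. (2020) formalize such translations as *MDP reductions*. They characterize reductions by two objectives, policy optimality and transition matching, and optimize these with Generative Adversarial MDP Alignment (GAMA). Their theory concerns exactly alignable MDPs. Their experiments also include "weakly alignable" pairs, and they propose extending the theory to such pairs.

In the exact case, with deterministic dynamics and a known injective action map, alignment is easy. One guesses the image of a single state and propagates the guess along the transitions. A few incorrect transitions can derail this procedure. It is natural to hope that a better algorithm tolerates a small constant fraction of them.

We show that this is false unless P = NP, and we determine the tolerable fraction under the Gap Exponential Time Hypothesis (Gap-ETH). For finite deterministic MDPs with ergodic demonstrators and table size $N$, our contributions are the following.

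1. **An algorithm.** Given an injective action map, we achieve vanishing loss when $\epsilon=o(1/\log N)$. We align a constant fraction of steps when $\epsilon=O(1/\log N)$.
2. **A matching lower bound.** Under Gap-ETH, no constant fraction is achievable once $\epsilon\log N\to\infty$. At $\epsilon=\kappa/\ln N$, for large constant $\kappa$, the best fraction within a fixed, sufficiently large polynomial time bound is $e^{-\Theta(\kappa)}$.
3. **Hardness of adaptation.** Above the threshold, under the same hypothesis, a learner cannot even approximate the zero-shot policy of any good alignment.

## 2 Weakly Alignable MDPs

An *instance* consists of a self domain $(\mathcal S_x,\mathcal A_x,P_x)$, an expert domain $(\mathcal S_y,\mathcal A_y,P_y)$, and a set $\Theta$ of alignment tasks. All sets are finite and both transition functions are deterministic. Each task $\theta$ has optimal demonstrators $\pi_{x,\theta},\pi_{y,\theta}$. These induce ergodic chains with stationary distributions $\mu_{x,\theta},\mu_{y,\theta}$.

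Ergodicity replaces Assumption 1 of Kim et al. Read literally, that assumption requires both irreducibility and a state that no optimal policy visits. We use none of their theorems.

The learner receives the dynamics, policies and stationary distributions as tables of rationals, of total bit length $N$. It can therefore simulate unpaired demonstrations. We write $n=|\mathcal S_x|\le N$ and assume $n\ge2$.

Fix a state map $f:\mathcal S_x\to\mathcal S_y$ and an action map $g:\mathcal A_y\to\mathcal A_x$. A *generated step* is
$$\theta\sim\mathrm{Unif}(\Theta),\qquad s\sim\mu_{x,\theta},\qquad a\sim\pi_{y,\theta}(\cdot\mid f(s)),\qquad s'=P_x(s,g(a)).$$
Let $\sigma^{f,g}$ be the law of $(\theta,f(s),a,f(s'))$. Let $\sigma^y$ be the law of $(\theta,u,a,P_y(u,a))$, where $u\sim\mu_{y,\theta}$ and $a\sim\pi_{y,\theta}(\cdot\mid u)$.

**Definition 1.** The *imitation error*, *loss* and *agreement* of $(f,g)$ are
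$$I(f,g)=\mathbb E\,\mathrm{TV}\big(\pi_{x,\theta}(\cdot\mid s),\ g\circ\pi_{y,\theta}(\cdot\mid f(s))\big),$$
$$\mathrm{loss}(f,g)=I(f,g)+\mathrm{TV}(\sigma^{f,g},\sigma^y),$$
$$\mathrm{agr}(f,g)=\Pr\big[\pi_{x,\theta}(g(a)\mid s)>0\ \text{ and }\ f(s')=P_y(f(s),a)\big].$$
For a *random state map*, the generated step begins with an independent draw of $f$. In particular, $\sigma^{f,g}$ is then averaged over $f$.

The loss is the population GAMA objective with total variation in place of its two divergences. Agreement is the fraction of steps that use a demonstrated, hence optimal, action and preserve the dynamics. Since $\sigma^y$ is supported on true expert transitions,
$$\mathrm{agr}(f,g)\ge1-\mathrm{loss}(f,g).$$
An upper bound on agreement is therefore also a lower bound on loss.

## 3 Learning Approximate MDP Reductions

**Theorem 1.** *Let $g$ be a given injective action map and let $0<\epsilon\le1/4$. Suppose some $f^*$ has $\mathrm{loss}(f^*,g)\le\epsilon$. Algorithm 1 runs in polynomial time and outputs a random state map $f$ with the following guarantees.*

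*(a) For $\beta=\sqrt{2\ln n/\epsilon}$, we have $\mathrm{loss}(f,g)\le2\epsilon+\sqrt{8\epsilon\ln n}$.*

*(b) For $\beta=4\ln n$, we have $\mathrm{agr}(f,g)\ge\frac14n^{-8\epsilon}$.*

A *local family* $p$ assigns to each $J\subseteq\mathcal S_x$ with $|J|\le3$ a distribution $p_J$ on maps $J\to\mathcal S_y$, consistently under restriction. The loss of a random state map depends only on its laws on pairs of states. It is a convex piecewise linear function of those laws. Hence $\mathrm{loss}(p)$ is defined for every local family and can be minimized by a linear program of polynomial size.

> **Algorithm 1.**
> 1. Find a local family $p$ of minimum loss.
> 2. For $c,s\in\mathcal S_x$, compute $d(c,s)=\min_{H:\mathcal S_y\to\mathcal S_y}\Pr_p[f(s)\ne H(f(c))]$. The conditional mode attains the minimum.
> 3. Independently for each $c$, draw $X_c\sim\mathrm{Exp}(1)$ and $u_c\sim p_{\{c\}}$.
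> 4. Give each $s$ the center $c(s)=\arg\min_c X_c\,e^{\beta d(c,s)}$.
> 5. Independently for each $s$, draw $f(s)$ from its law under $p$ given that $c(s)$ maps to $u_{c(s)}$.

We treat real-valued sampling as exact. Polynomially many bits reproduce the output law within total variation $2^{-N}$. If $g$ is unknown, one solves the program for every injective $g$ and keeps the best. This costs a factor of at most $|\mathcal A_x|^{|\mathcal A_y|}$.

Each state thus follows a center that predicts its image well. Prediction only works forward in time, because transitions may merge states. The proof charges this asymmetry to a potential whose expected change is zero by stationarity.

## 4 Limits of Efficient MDP Alignment

**Definition 2.** The problem $(\epsilon,\delta)$-Align takes an instance with $\mathcal A_x=\mathcal A_y$ and asks to distinguish two cases.

- *Yes:* some $f$ has $\mathrm{loss}(f,\mathrm{id})\le\epsilon$.
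- *No:* every $f$ and every $g$, injective or not, have $\mathrm{agr}(f,g)\le\delta$.

A learner with expected agreement $2\delta$ on Yes instances solves this problem: run it $O(1/\delta)$ times and evaluate its outputs. Hardness of Align therefore applies to learners that are told the correct action map.

We use the randomized form of Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that there are $\lambda',\gamma'>0$ for which no randomized $O(2^{\lambda'm})$-time algorithm distinguishes satisfiable $m$-clause 3CNF formulas from those in which every assignment violates $\gamma'm$ clauses.

**Theorem 2.**

*(a) Assume Gap-ETH. For every $\tau\ge1$ there is $c_\tau>0$ such that, for every sufficiently large constant $\kappa$, no randomized $O(N^\tau)$-time algorithm solves $(\kappa/\ln N,\ e^{-c_\tau\kappa})$-Align.*

*(b) Assume Gap-ETH. If $\delta>0$ is constant and $\epsilon(N)\ln N\to\infty$, then no randomized polynomial-time algorithm solves $(\epsilon,\delta)$-Align.*

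*(c) For all constants $\epsilon,\delta>0$, the problem $(\epsilon,\delta)$-Align is NP-hard.*

*In (b) and (c), the numbers of actions and tasks depend only on $\delta$.*

Part (a) matches Theorem 1(b) up to the constant in the exponent. Part (b) shows that the factor $\ln n$ in Theorem 1(a) cannot be replaced by any $o(\ln n)$.

A learner might try to skip the alignment and produce a target policy directly. This does not help, even if it is judged against whichever good alignment suits it best.

**Corollary 1.** *Assume Gap-ETH. Let $\delta>0$ be constant, $\epsilon\le\delta$, and $\epsilon\ln N\to\infty$. Suppose a learner receives a Yes instance and an expert policy $\pi_{y,*}$ for a target task. No polynomial-time learner outputs, with probability $2/3$ on every such input, a self policy $\pi$ satisfying*
$$\mathbb E_{\theta,\ s\sim\mu_{x,\theta}}\,\mathrm{TV}\big(\pi(\cdot\mid s),\ \pi_{y,*}(\cdot\mid f(s))\big)\le1-2\delta$$
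*for at least one $f$ with $\mathrm{loss}(f,\mathrm{id})\le\delta$.*

## 5 Register MDPs

We reduce from graph coloring. Call a graph with $m$ edges *$\gamma$-far* if every 3-coloring leaves at least $\gamma m$ edges monochromatic.

**Theorem 3.** *Fix $D$ and $\gamma\in(0,1)$. There are constants $C\ge1$ and $c_0\in(0,1]$, and for each integer $r\ge1$ a constant $C_r$, with the following property. Let $G$ be a simple graph with $m\ge2r^2$ edges and maximum degree at most $D$. Let $L\ge3$ be an integer with $M:=rL\le\gamma m/2$. In time $\bar N=C_r(m/M)^{CM}$, one can construct an instance of size $6^M\le N\le\bar N$ such that:*

1. *The common action set and the task set depend only on $r$ and $D$.*
2. *If $G$ is 3-colorable, some $f$ has $I(f,\mathrm{id})=0$ and $\mathrm{loss}(f,\mathrm{id})\le2/L$.*
3. *If $G$ is $\gamma$-far, all $f,g$ have $\mathrm{agr}(f,g)\le3\cdot2^{-c_0r}$.*
4. *If $g\circ\pi_{y,\theta}\circ f$ is optimal for every $\theta$, then it equals $\pi_{x,\theta}$ for every $\theta$.*

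Item 4 shows that nothing changes if one requires exact optimality and generates transitions by running the adapted policy, as in Theorem 2 of Kim et al.

The expert domain stores a list of properly colored edges. Each step reveals the color of one endpoint of each of $r$ edges, and then forgets which edges were used. A state map that commutes with this step must color vertices consistently across edges. The list lasts about $L$ steps, and the intended map errs only when the list is renewed.

Storing the edges in their order of use would take about $m^M$ states, which loses a factor $\log\log N$ in the threshold. We instead use a small family of orders in which every prefix *set*, together with the next $r$ edges, is exactly uniform.

Let $E$ be the edge set. For $U\subseteq E$, let $T(U)$ be the set of $r$-tuples of distinct edges outside $U$.

**Lemma 1.** *There are an integer $Q\le r!\,(9em/M)^M$ and maps $\mathbf e_1,\dots,\mathbf e_L:\mathbb Z_Q\to E^r$ with the following property. Write $U_j(\omega)$ for the set of entries of $\mathbf e_1(\omega),\dots,\mathbf e_j(\omega)$, with $U_0=\emptyset$. For each $j$, the set $\mathbb Z_Q$ is partitioned into "$j$-lines". On each $j$-line, $U_{j-1}$ is a constant set $U$ of size $r(j-1)$, and $\mathbf e_j$ is a bijection onto $T(U)$. All of this is computable in time polynomial in $Q$.*

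**States.** Order $E$ linearly, and name the endpoints of each edge $e(1),e(2)$. Let $\mathfrak S$ be the group of permutations of $\{1,2,3\}$, and let $W=\{1,2,3\}^r$. A state is a tuple $(j,\omega,\mathbf h,\mathbf z,\mathbf o)$ consisting of:

- a clock $j\in\{1,\dots,L\}$ and an index $\omega\in\mathbb Z_Q$;
- endpoint markers $\mathbf h\in\{1,2\}^r$;
- a list $\mathbf z\in\mathfrak S^M$;
- an output, with $\mathbf o\in\mathfrak S^r$ in the self domain and $\mathbf o\in W$ in the expert domain.

**Dynamics.** A *move* is a tuple
$$b=(\mathbf i,\nu,\boldsymbol\zeta,\mathsf{inc},\mathsf{rst})\in B:=\{1,2\}^r\times\mathbb Z_{(D^r)!}\times\mathfrak S^r\times\{0,1\}^2 .$$
Given a state and a move, put $U=U_{j-1}(\omega)$ and $\mathbf e=(e_1,\dots,e_r)=\mathbf e_j(\omega)$. Let $v_t=e_t(i_t)$, and let $\rho_t$ be the rank of $e_t$ in the ordered set $U_j(\omega)$. The next state is computed in four stages.

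1. *Read.* Set $o'_t=z_{\rho_t}$ in the self domain and $o'_t=z_{\rho_t}(i_t)$ in the expert domain.
2. *Refill.* Delete positions $\rho_1,\dots,\rho_r$ from the list and append $\boldsymbol\zeta$.
3. *Forget.* Consider the lexicographically ordered set
$$\mathcal C(U,\mathbf v)=\{(\mathbf e',\mathbf h')\in T(U)\times\{1,2\}^r:\ e'_t(h'_t)=v_t\text{ for all }t\}.$$
It contains $(\mathbf e,\mathbf i)$ and has at most $D^r$ elements. Take its element $(\mathbf e',\mathbf h')$ numbered $\nu \bmod|\mathcal C(U,\mathbf v)|$. Let $\omega'$ be the point on the $j$-line of $\omega$ with $\mathbf e_j(\omega')=\mathbf e'$.
4. *Tick.* If $j\ge3$, set $j'=j-1$. If $j\le2$, add $\mathsf{inc}$ to $\omega'$, and set $j'=L$ if $\mathsf{rst}=1$ and $j'=1$ otherwise.

**Tasks.** An action is a pair $(b,w)\in B\times W$ of a move and a *password*. The dynamics ignore the password, so we write $P_x(s,b)$ and $P_y(u,b)$. There is one task for each function $\theta:B\to W$. In both domains its reward is $\mathbb 1[w=\theta(b)]$, and the initial distribution is uniform. The optimal policies are exactly those that use only rewarded actions. Both demonstrators play $(b,\theta(b))$ with $b$ uniform.

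**Related Works.** Later work on cross-domain imitation treats state-only demonstrations (Raychaudhuri et al., 2021) and semi-supervised data (Chu et al., 2026). Known complexity results concern finding small approximately equivalent MDPs (Even-Dar and Mansour, 2003) and exact symmetries (Narayanamurthy and Ravindran, 2008). We know of no earlier approximation threshold for aligning two given MDPs.

The closest algorithms are for unique games, whose constraints are bijections. Trevisan (2008) tolerates inverse polylogarithmic error, and Gupta and Talwar (2006) tolerate error of order $1/\log n$. Theorem 1 reaches the latter order for non-invertible constraints under stationarity, and it also matches distributions. It uses the relaxation of Sherali and Adams (1990), rounding by conditioning (Barak et al., 2011), and exponential clocks and shifts (Buchbinder et al., 2013; Miller et al., 2013). The recently announced Unique Games Theorem (OpenAI, 2026) gives hardness at constant error. We do not use it.

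Our construction descends from the multilayered PCP of Dinur et al. (2005), whose size is $m^{\Theta(rL)}$. Karthik and Minzer (2026) obtain quasi-linear size for a fixed number of layers. We need $\Theta(\log N)$ layers, arranged into an ergodic chain with bounded actions. Replacing tuples by sets under Gap-ETH is an idea of Dinur (2016). Lemma 1 is a truncated, blockwise form of an exactly min-wise independent family (Broder et al., 2000; Takei et al., 2000).

## 6 Discussion and future work

In the tabular deterministic setting, and under Gap-ETH, worst-case guarantees for efficient alignment end at mismatch of order $1/\log N$. Any guarantee for GAMA at constant mismatch must therefore use more structure than weak alignability.

Three questions remain. Theorem 1(a) matches distributions on average over the state map, and we do not claim the same for a single draw. The algorithm takes tables as input, and we have not bounded the demonstrations needed to estimate them. Finally, our hard instances have a clock of length about $1/\epsilon$, so they leave open what is possible when both domains mix much faster.

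## Appendix A: Proofs

We use three published facts.

**Fact 1** (Papadimitriou and Yannakakis, 1991; Petrank, 1994; Bogdanov et al., 2002). For every $\gamma'>0$ there are $D,\gamma>0$ and a polynomial-time reduction from $m$-clause 3CNF formulas to graphs with $O(m)$ edges and maximum degree at most $D$. Satisfiable formulas give 3-colorable graphs. Formulas in which every assignment violates $\gamma'm$ clauses give $\gamma$-far graphs.

Hence, for suitable $D,\gamma$, distinguishing these two kinds of graphs is NP-hard by the PCP theorem. Under Gap-ETH there is also $\lambda>0$ such that it cannot be done in randomized time $O(2^{\lambda m})$ on graphs with $m$ edges.

**Fact 2** (Raz, 1998). If a two-player one-round game has value at most $1-\eta$, its $r$-fold parallel repetition has value at most $2^{-c_0r}$. Here $c_0>0$ depends only on $\eta$ and the sizes of the answer sets.

**Fact 3** (Hanson, 1972). $\mathrm{lcm}(1,\dots,M)\le3^M$.

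### A.1 Proof of Theorem 1

Let $p$ be the local family found in step 1. Since $f^*$ gives a feasible solution, $\mathrm{loss}(p)\le\epsilon$. Let $q$ be the local family of the algorithm's output. We write $p_{s,s'}$ and $q_{s,s'}$ for the laws of $(f(s),f(s'))$. The centers are independent of the labels $u_c$, so $p$ and $q$ have the same one-state marginals. Hence $I(q)=I(p)\le\epsilon$.

A *demonstrated step* is $\xi=(\theta,s,a_x)$, where $\theta$ is uniform, $s\sim\mu_{x,\theta}$ and $a_x\sim\pi_{x,\theta}(\cdot\mid s)$. Put $s'=P_x(s,a_x)$. By stationarity, $s$ and $s'$ have the same law. If $a_x=g(a)$, define
$$\phi_\xi(u)=\min\Big\{1,\ \frac{\pi_{y,\theta}(a\mid u)}{\pi_{x,\theta}(a_x\mid s)}\Big\}.$$
If $a_x$ is outside the image of $g$, set $\phi_\xi=0$.

For $\tilde p\in\{p,q\}$, define a subprobability measure $\sigma_0^{\tilde p}$ as follows. Draw $\xi$, draw $(u,u')\sim\tilde p_{s,s'}$, and retain $(\theta,u,a,u')$ with probability $\phi_\xi(u)$. Given $(\theta,s,u)$, action $a$ is drawn and retained with probability $\min\{\pi_{x,\theta}(g(a)\mid s),\pi_{y,\theta}(a\mid u)\}$. Since $g$ is injective,
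$$\sigma_0^{\tilde p}\le\sigma^{\tilde p},\qquad\text{and the difference has mass }I(p).\tag{1}$$

Put
$$V_\xi(\tilde p)=\mathbb E_{(u,u')\sim\tilde p_{s,s'}}\big[\phi_\xi(u)\,\mathbb 1[u'=P_y(u,a)]\big],\qquad \ell_\xi=1-V_\xi(p),$$
with $V_\xi=0$ when $a_x$ is outside the image of $g$. Then $\mathbb E V_\xi(\tilde p)$ is the mass that $\sigma_0^{\tilde p}$ gives to true expert transitions. By (1) and the definition of agreement,
$$\mathbb E\,\ell_\xi\le I(p)+\mathrm{TV}(\sigma^p,\sigma^y)\le\epsilon,\qquad \mathrm{agr}(f,g)\ge\mathbb E\,V_\xi(q).\tag{2}$$

Finally, define
$$Z(s)=\sum_ce^{-\beta d(c,s)},\qquad \Delta_\xi=\beta\ell_\xi+\ln Z(s')-\ln Z(s).$$
Stationarity and (2) give
$$\mathbb E\,\Delta_\xi\le\beta\epsilon.\tag{3}$$

**Lemma 2.** *For every $\xi$ we have $\Delta_\xi\ge0$. Moreover, there is a distribution $\bar q$ with $q_{s,s'}\ge e^{-\Delta_\xi}\bar q$ and $\mathrm{TV}(\bar q,p_{s,s'})\le2\ln n/\beta$.*

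*Proof.* We first claim that $d(c,s')\le d(c,s)+\ell_\xi$. This is trivial if $\ell_\xi=1$. Otherwise let $H$ attain $d(c,s)$, and predict $f(s')$ by $P_y(H(f(c)),a)$. A union bound under $p_{\{c,s,s'\}}$ proves the claim.

Put $w_k=e^{-\beta d(k,s)}$ and $w'_k=e^{\beta\ell_\xi-\beta d(k,s')}$. By the claim, $w'_k\ge w_k$. Also $\sum_kw'_k=e^{\Delta_\xi}Z(s)$, so $\Delta_\xi\ge0$.

If $X_c/w_c<X_k/w'_k$ for all $k\ne c$, then $c$ is the center of both $s$ and $s'$. Therefore
$$\Pr[c(s)=c(s')=c]\ \ge\ \frac{w_c}{w_c+\sum_{k\ne c}w'_k}\ \ge\ e^{-\Delta_\xi}\frac{w_c}{Z(s)}.$$
Let $q^c$ be the law of $(f(s),f(s'))$ given that both centers are $c$. Set $\bar q=\sum_c(w_c/Z(s))\,q^c$. Then $q_{s,s'}\ge e^{-\Delta_\xi}\bar q$.

If $s=s'$, then $q^c=p_{s,s'}$. Otherwise, we can sample $q^c$ by drawing from $p_{\{c,s,s'\}}$ and then redrawing the image of $s$ given only the image $u_c$ of $c$. The old and new images each equal $H(u_c)$ except with probability $d(c,s)$. Thus $\mathrm{TV}(q^c,p_{s,s'})\le2d(c,s)$.

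The distribution $w_c/Z(s)$ has entropy
$$\beta\sum_c\frac{w_c}{Z(s)}d(c,s)+\ln Z(s)\le\ln n.$$
We have $Z(s)\ge1$ because $d(s,s)=0$. So the average of $d(c,s)$ under this distribution is at most $\ln n/\beta$, which proves the lemma. ∎

*Proof of Theorem 1(a).* Lemma 2 gives $\mathrm{TV}(q_{s,s'},p_{s,s'})\le\Delta_\xi+2\ln n/\beta$. By (3),
$$\tfrac12\|\sigma_0^q-\sigma_0^p\|_1\le\beta\epsilon+2\ln n/\beta=\sqrt{8\epsilon\ln n}.$$
By (1), $\mathrm{TV}(\sigma^q,\sigma^p)$ exceeds this bound by at most $I(p)\le\epsilon$. Since $I(q)=I(p)$, the triangle inequality gives $\mathrm{loss}(q)\le\mathrm{loss}(p)+\epsilon+\sqrt{8\epsilon\ln n}$. ∎

*Proof of Theorem 1(b).* Now $2\ln n/\beta=1/2$. Put $\psi_\xi=\max\{0,1-2\ell_\xi\}\in[0,1]$. By (2), $\mathbb E\psi_\xi\ge1/2$. The function averaged in $V_\xi$ takes values in $[0,1]$, so Lemma 2 gives $V_\xi(q)\ge\frac12\psi_\xi e^{-\Delta_\xi}$. Jensen's inequality with weights $\psi_\xi$, together with $\Delta_\xi\ge0$ and (3), yields
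$$\mathrm{agr}(f,g)\ge\tfrac12\,\mathbb E[\psi_\xi]\exp\Big(-\frac{\mathbb E[\psi_\xi\Delta_\xi]}{\mathbb E[\psi_\xi]}\Big)\ge\tfrac14e^{-2\beta\epsilon}=\tfrac14n^{-8\epsilon}.\qquad∎$$

### A.2 Proof of Theorem 3

*Proof of Lemma 1.* Let $\Lambda=\mathrm{lcm}(1,\dots,M)$ and $Q=r!\binom mM\Lambda^2$. Fact 3 gives the size bound.

By Legendre's formula, any prime power dividing $\binom ab$ is at most $a$. Hence $\binom ab$ divides $\Lambda$ whenever $a\le M$. For $k=rj\le M$, the identity $\binom mM\binom Mk=\binom mk\binom{m-k}{M-k}$ shows that $\binom mk$ divides $\binom mM\Lambda$. So, for $|U|=k-r$,
$$\binom m{k-r}\,|T(U)|=\binom mk\binom kr\,r!\quad\text{divides }Q.\tag{4}$$

We construct the maps inductively, maintaining that $U_j$ takes each $rj$-subset of $E$ equally often. This holds for $j=0$. If it holds for $j-1$, then by (4) the fiber of $U_{j-1}$ over each $U$ has size divisible by $|T(U)|$. Cut it into lines of that size, and let $\mathbf e_j$ map each line bijectively onto $T(U)$.

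All pairs $(U,\mathbf e)$ with $\mathbf e\in T(U)$ now occur equally often. Each $k$-set arises from exactly $\binom kr r!$ such pairs, so the invariant holds for $j$. ∎

**Lemma 3.** *In both domains, uniform moves induce an ergodic chain whose stationary distribution is uniform.*

*Proof.* Take a uniform state and move, and condition on $j,\mathsf{inc},\mathsf{rst}$. Given the $j$-line of $\omega$, the pair $(\mathbf e,\mathbf i)$ is uniform on $T(U)\times\{1,2\}^r$. The nonempty sets $\mathcal C(U,\mathbf v)$ partition this space, and their sizes divide $(D^r)!$. The Forget stage therefore resamples uniformly within a part. So $(\omega',\mathbf h')$ is uniform, and adding $\mathsf{inc}$ keeps it uniform.

Given also $\omega,\mathbf i,\nu$, the entries read, the surviving list and $\boldsymbol\zeta$ are independent and uniform. Hence $(\mathbf z',\mathbf o')$ is uniform and independent of $(\omega',\mathbf h')$. The clock chain is doubly stochastic. The uniform distribution is thus stationary, and every state is recurrent.

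Now start anywhere. Use moves with $\mathbf i=(1,\dots,1)$, identity permutations for $\boldsymbol\zeta$, $\mathsf{rst}=0$, and $\nu$ selecting $(\mathbf e,\mathbf i)$ itself. The clock reaches 1 and stays there. Use $\mathsf{inc}=1$ until $\omega=0$, and $\mathsf{inc}=0$ afterwards. At clock 1 the first $r$ list entries are read. After $L+1$ further steps we reach a state that does not depend on the start and has a self-loop. The chain is therefore irreducible and aperiodic. ∎

**Lemma 4.** *If $G$ has a proper 3-coloring $\chi$, there is a map $f$ that sends the uniform distribution on $\mathcal S_x$ to the uniform distribution on $\mathcal S_y$. It satisfies $f(P_x(s,b))=P_y(f(s),b)$ whenever the clock of $s$ is at least 3.*

*Proof.* For each edge $e$, let $\chi_e\in\mathfrak S$ be the permutation with $\chi_e(i)=\chi(e(i))$ for $i=1,2$. The map $f$ keeps $j,\omega,\mathbf h$ and changes the other components as follows.

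- For $k\le rj$, it replaces $z_k$ by $z_k\circ\chi_e$, where $e$ has rank $k$ in $U_j(\omega)$. Later entries are unchanged.
- For $j<L$, it replaces $o_t$ by $o_t(\chi(v))$, where $v$ is endpoint $h_t$ of the $t$-th edge of $\mathbf e_{j+1}(\omega)$. For $j=L$, it replaces $o_t$ by $o_t(1)$.

For fixed $(j,\omega,\mathbf h)$, these operations preserve uniformity.

Let $j\ge3$. We compare $f(P_x(s,b))$ with $P_y(f(s),b)$. Their components $j',\omega',\mathbf h'$ coincide, since these do not depend on the list or the output.

Since $\omega'$ lies on the $j$-line of $\omega$, we have $U_{j-1}(\omega')=U=U_j(\omega)\setminus\{e_1,\dots,e_r\}$. After deletion, each of the first $r(j-1)$ list entries is therefore attached to the same edge as before, and is composed with the same $\chi_e$ on both sides. All later entries are unmodified on both sides. So the lists coincide.

Output $t$ of $P_y(f(s),b)$ is $(z_{\rho_t}\circ\chi_{e_t})(i_t)=z_{\rho_t}(\chi(v_t))$. Output $t$ of $f(P_x(s,b))$ is $z_{\rho_t}(\chi(e'_t(h'_t)))$. These are equal because $e'_t(h'_t)=v_t$. ∎

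We write $\mathbf o(u)\in W$ for the output of an expert state $u$.

**Lemma 5.** *There is $c_0\in(0,1]$, depending only on $\gamma$, with the following property. If $G$ is $\gamma$-far, then for all $f:\mathcal S_x\to\mathcal S_y$ and $F:\mathcal S_x\to W$,*
$$\Pr_{s,b\text{ uniform}}\big[F(P_x(s,b))=\mathbf o(P_y(f(s),b))\big]\le2\cdot2^{-c_0r}.$$

*Proof.* Fix $U\subseteq E$ with $|U|\le M$, and consider the following game. Draw $e\in E\setminus U$ and $i\in\{1,2\}$ uniformly. Alice sees $e$ and answers $\alpha\in\mathfrak S$. Bob sees the vertex $e(i)$ and answers a color. They win if his color is $\alpha(i)$.

Bob's strategy is a coloring. It leaves at least $\gamma m-M\ge\gamma m/2$ edges of $E\setminus U$ monochromatic. On each such edge the players lose for at least one $i$, so the value is at most $1-\gamma/4$. By Fact 2, the $r$-fold repetition has value at most $2^{-c_0r}$.

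In the repeated game the $r$ edges are distinct with probability at least $1-\binom r2\frac2m\ge\frac12$. Hence, when $\mathbf e$ is uniform on $T(U)$, any strategy wins with probability at most $2\cdot2^{-c_0r}$.

Now take $(s,b)$ uniform and condition on the following:

- the clock $j$ and the $j$-line of $\omega$, which determine $U$;
- the components $\mathbf h$ and $\mathbf o$;
- the tuple of values $(z_{\rho_1},\dots,z_{\rho_r})$, and the list that remains after deleting those positions;
- the move components $\nu,\boldsymbol\zeta,\mathsf{inc},\mathsf{rst}$.

Each $\mathbf e\in T(U)$ completes these data to exactly one state. Indeed, $\mathbf e$ determines $\omega$ and the positions at which to reinsert the read values. So $(\mathbf e,\mathbf i)$ is still uniform on $T(U)\times\{1,2\}^r$, and $s$ is a function of $\mathbf e$.

The next state $P_x(s,b)$ is a function of $\mathbf v$ alone. Its clock, list and output are fixed by the conditioning, and the Forget stage uses only $\mathbf v$ and conditioned data.

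Let Alice answer the $r$ list entries $\alpha_1,\dots,\alpha_r$ that the expert domain reads in state $f(s)$. They depend only on $f(s)$, and hence only on $\mathbf e$. Let Bob answer $F(P_x(s,b))$. Since $\mathbf o(P_y(f(s),b))=(\alpha_t(i_t))_t$, the event in the lemma is exactly the event that they win. ∎

*Proof of Theorem 3.* We have $6^M\le|\mathcal S_y|\le|\mathcal S_x|=LQ\,2^r6^{M+r}$. The tables can be written in time polynomial in $|\mathcal S_x|$, times a constant depending on $r$ and $D$. Since $m/M\ge2$, Lemma 1 gives the stated size and time bounds. Lemma 3 shows that the instance is valid. Item 1 holds by construction.

For item 2, take $f$ from Lemma 4. The two demonstrators have the same state-independent action law, so $I(f,\mathrm{id})=0$. The triple $(\theta,f(s),a)$ has the same law as under $\sigma^y$. The next state is correct unless $j\le2$, which has probability $2/L$.

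For item 3, consider a generated step. Here $s$ is uniform and $a=(b,\theta(b))$, with $s,b,\theta$ independent and $b$ uniform. Write $g(a)=(b',w')$.

- If $b'\ne b$, then $\theta(b')$ is uniform given $(s,a)$. So $g(a)$ is optimal with conditional probability $3^{-r}$.
- If $b'=b$, agreement requires $f(P_x(s,b))=P_y(f(s),b)$. By Lemma 5 with $F=\mathbf o\circ f$, this event has unconditional probability at most $2\cdot2^{-c_0r}$.

The total is at most $3^{-r}+2\cdot2^{-c_0r}\le3\cdot2^{-c_0r}$.

For item 4, suppose $g(a)\ne a$ for some action $a$. Some task rewards $a$ but not $g(a)$, and the adapted policy is suboptimal for that task. Optimality for all tasks thus forces $g=\mathrm{id}$, and then the adapted policy is $\pi_{x,\theta}$. ∎

### A.3 Proof of Theorem 2

Take $D,\gamma,\lambda$ from Fact 1 and $C,c_0$ from Theorem 3. Given $\tau\ge1$, choose $K\ge2/\gamma$ so large that
$$2C\tau\ln(2K)/K\le\lambda/2,$$
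and put $K_\tau=4C\ln(2K)$.

For any fixed $r$, apply Theorem 3 with $L=\lfloor m/(Kr)\rfloor$. For large $m$ its hypotheses hold, and
$$\frac m{2K}\le M\le\frac mK,\qquad \ln N\le\ln\bar N\le2CM\ln(2K).$$
Consequently,
$$\bar N^\tau\le e^{\lambda m/2}\le2^{\lambda m},\qquad \frac2L=\frac{2r}M\le\frac{K_\tau r}{\ln N}.\tag{5}$$
An $O(N^\tau)$-time algorithm for $(K_\tau r/\ln N,\ 3\cdot2^{-c_0r})$-Align would thus solve the coloring problem in time $O(2^{\lambda m})$. This contradicts Gap-ETH.

For (a), take $r=\lfloor\kappa/K_\tau\rfloor$ and $c_\tau=c_0/(2K_\tau)$. For large $\kappa$,
$$3\cdot2^{-c_0r}\le6\cdot2^{-c_0\kappa/K_\tau}\le e^{-c_\tau\kappa}.$$

For (b), fix $r$ with $3\cdot2^{-c_0r}\le\delta$. This fixes the actions and tasks independently of $\tau$. Since $N\ge6^M\to\infty$, for every $\tau$ we eventually have $K_\tau r/\ln N\le\epsilon(N)$.

For (c), use the same $r$ and the constant $L=\max\{3,\lceil2/\epsilon\rceil\}$. The reduction then takes polynomial time. ∎

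### A.4 Proof of Corollary 1

Use the instances from A.3, with $r$ so large that $2\cdot2^{-c_0r}<\delta$. The expert's target reward is $\mathbb 1[w=\mathbf o(u)]$. Its demonstrator $\pi_{y,*}$ plays a uniform move with password $\mathbf o(u)$.

For a self policy $\pi$, define
$$\mathrm{score}(\pi)=\mathbb E_s\max_{u\in\mathcal S_y}\Pr\big[w=\mathbf o(P_y(u,b))\big].$$
Here $s$ and $b$ are uniform, and $w$ is the password that $\pi$ draws at $s'=P_x(s,b)$. The score is computable in polynomial time.

Suppose $G$ is $\gamma$-far. Let $f(s)$ be a maximizing $u$, and let $F$ record one password drawn from $\pi$ at each state. Averaging Lemma 5 over $F$ gives $\mathrm{score}(\pi)<\delta$ for every $\pi$.

Suppose instead that $G$ is 3-colorable and that the learner's output satisfies the stated bound for some $f$. By Lemma 3, $s'$ is uniform, so $\Pr[w=\mathbf o(f(s'))]\ge2\delta$. Also $\Pr[f(s')\ne P_y(f(s),b)]\le\mathrm{loss}(f,\mathrm{id})\le\delta$. Taking $u=f(s)$ gives $\mathrm{score}(\pi)\ge\delta$.

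Running the learner and computing the score therefore distinguishes the two cases in time $O(N^\tau)$ for some fixed $\tau$. By (5), this contradicts Gap-ETH. ∎
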